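# Off Script: The Worst-Case Price of Causal Models in Counterfactual Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient estimator REINFORCE Look Back (RLB) is unbiased under the exact counterfactuals of any structural causal model (SCM) of the environment. It stays unbiased under a larger class of **pairwise models**, which couple two transitions at a time and need not come from an SCM. We determine the worst-case cost of requiring an SCM. Our setting is finite MDPs, exact models, a fixed group size, and SCMs whose noise is independent across steps, with variance summed over the groups of RLB.

For success/failure tasks with horizon $n$ and $S$ state-action pairs per step, the worst-case variance ratio between the best SCM and the best pairwise model is $(\Theta(\log S))^{n/2\pm O(1)}$. Arbitrary rewards add at most a factor $S^4$. The exponent is half of what iterating the optimal one-step bound gives. We also construct tasks with $n$-bit states on which no SCM removes more than a vanishing fraction of the variance of independent branches, while a pairwise model reduces it to $n^{-(1/2+o(1))n}$.

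## 1 Introduction

A sailor who has missed the harbor by a mile wonders whether the other tack would have brought her in. She can suppose that the sea followed a script, which said at every hour what would happen to a boat at any position, and replay that script. Or she can edit the voyage she made, hour by hour, keeping the imagined boat as close to the real one as the odds allow. The second method compares two boats at a time, and its answers need not fit any single script.

Kim et al. (2026) build reinforcement learning on the first method. Their counterfactual world models (CWMs) replay the noise of an SCM, and their estimator RLB uses the replayed returns as baselines. They prove that every SCM consistent with the MDP gives an unbiased gradient, so the choice of SCM affects only the variance. This raises the question of how much a good choice can achieve, and how much more is possible without an SCM.

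For a single transition with a metric cost, the answer is known. One shared noise can serve all pairs at a loss of $O(\log S)$, and this order is necessary (Charikar, 2002; Fakcharoenphol et al., 2004; Khot & Naor, 2006). Over $n$ transitions, these results leave a range from $\log S$ to $(O(\log S))^n$. We show that the loss compounds once every *two* steps.

For finite MDPs, exact models and any fixed group size, our contributions are:

- We observe that RLB is unbiased for every pairwise model (Proposition 1).
- We prove that on success/failure tasks some SCM is within a factor $(O(\log S))^{\lceil n/2\rceil}$ of the best pairwise model, in variance summed over groups. Arbitrary rewards cost at most a further $S^4$ (Proposition 2).
- We construct success/failure tasks on which every SCM loses $(\Omega(\log S))^{n/2-4}$, for all $n\ge9$ and large $S$ (Proposition 3). For $S=2^n$, the same leading exponent is reached while SCMs give essentially no variance reduction (Proposition 4).

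In the worst case, a causal model therefore costs a factor $\Theta(\sqrt{\log S})$ per step.

## 2 Background

**Setup.** A finite MDP has steps $i=0,\dots,n-1$. At step $i$, a state-action pair $s_i=(x_i,a_i)$ leads to $x_{i+1}\sim p(\cdot|s_i)$, and $o_i=(s_i,x_{i+1})$ is the *transition*. Each step has at most $S\geq2$ state-action pairs, and there are at most $S$ terminal states.

The return-to-go is $G_i=\sum_{t=i}^{n-1}r_t(s_t)+r_n(x_n)$. Rewards and action sets may depend on the step, which covers discounting. In a *success/failure task*, the only reward is $r_n\in\{0,1\}$. The policy $\pi_\theta$ has scores $z_i=\nabla_\theta\log\pi_\theta(a_i|x_i)$ and value functions $V_i,Q_i$.

**REINFORCE Look Back.** A CWM is a kernel $q(x_{i+1}|s_i,\hat o_i)$ that conditions on a factual transition $\hat o_i$. RLB draws a factual trajectory and, from each of its states $\hat x_i$, draws $m-1$ conditionally independent branches using $q$ and fresh actions. Index the factual by $1$. The *group* at step $i$ contributes

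$$
\hat g_i=\frac1{m-1}\sum_{j=1}^mG_i^{(j)}\big(z_i^{(j)}-\bar z_i\big)
=\frac1{m-1}\sum_{j=2}^m\big(G_i^{(j)}-G_i^{(1)}\big)\big(z_i^{(j)}-\bar z_i\big),\tag{1}
$$

where $\bar z_i$ is the average of the $m$ scores. The estimator is $\sum_i\hat g_i$. With branches that ignore the factual, it is RLOO (Kool et al., 2019).

Kim et al. study the covariance of each group given its branching state. We add these up:

$$
\mathcal V(q)=\sum_{i=0}^{n-1}\mathbb E\operatorname{tr}\operatorname{Cov}(\hat g_i\mid\hat x_i).
$$

**Structural causal models.** As in Kim et al., an SCM writes $x_{i+1}=f_i(s_i,u_i)$, where $f_i(s,u_i)\sim p(\cdot|s)$. The noises $u_i$ are independent of each other, of the initial state and of the action noise. The CWM of an SCM draws $u_i$ from its posterior given $\hat o_i$ and applies $f_i(s_i,\cdot)$. The factual and one branch are then distributed as two trajectories with shared environmental noise and independent action noise.

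## 3 Methods

We first enlarge the class of unbiased CWMs, and then bound the gain from above and below. Proofs are collected in Appendix A. The constants $C,c>0$ are absolute, and $C_m$ depends only on $m$.

### 3.1 Pairwise counterfactual world models

Call $q$ a *pairwise model* if, for all state-action pairs $s,\hat s$ of the same step,

$$
\sum_{\hat x}p(\hat x|\hat s)\,q\big(\cdot\mid s,(\hat s,\hat x)\big)=p(\cdot|s).\tag{2}
$$

Choosing one amounts to choosing a coupling of $p(\cdot|\hat s)$ and $p(\cdot|s)$ for each ordered pair separately. An SCM must obtain all these couplings from one joint distribution.

> **Proposition 1.** RLB is unbiased under every pairwise model.

The proof is in Appendix A.2. Let $\mathcal V_{\rm pair}$ and $\mathcal V_{\rm SCM}$ be the infima of $\mathcal V$ over pairwise models and over SCMs. Both may be tuned to the MDP, the rewards and the policy, and $\mathcal V_{\rm pair}\le\mathcal V_{\rm SCM}$.

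The two constructions of Kim et al. are training on shared-noise pairs and inverting a diffusion model. Both yield SCM counterfactuals when they are exact (their Propositions 1 and 6), so $\mathcal V_{\rm SCM}$ bounds what they can then attain.

### 3.2 A causal model loses at most a logarithm per two steps

> **Proposition 2.** For every success/failure task, every policy and every $m\ge2$,
> $$\mathcal V_{\rm SCM}\le C_m\,(C\log S)^{\lceil n/2\rceil}\,\mathcal V_{\rm pair}.$$
> For arbitrary rewards, the bound holds with an additional factor $S^4$.

The proof is in Appendix A.3. We measure the distance between two state-action pairs by the cost of coupling their futures, and approximate this distance by a hierarchical tree at a loss of $\log S$. The same tree then serves two steps. Pairwise couplings of the *outgoing* step can be glued along its edges. The *incoming* step can be sampled down its hierarchy at a constant loss.

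### 3.3 The loss is attained

> **Proposition 3.** For every $n\ge9$ and every $S$ above an absolute constant, there are a success/failure task and a policy such that, for every $m\geq2$, we have $\mathcal V_{\rm SCM}>0$ and
> $$\mathcal V_{\rm SCM}\ge C_m^{-1}\,(c\log S)^{n/2-4}\,\mathcal V_{\rm pair}.$$

The proof is in Appendices A.4 and A.5. The environment alternates two steps:

- A *read* inspects a few bits of a word and moves to a coset of an error-correcting code. A random key, drawn one step earlier, places this coset and is then forgotten.
- A *lift* draws a uniform word from the coset.

A pairwise model sees both cosets. It lifts nearby cosets to nearby words, and the next read then almost always merges the two trajectories. An SCM must choose a word for every coset at once, which tears most nearby cosets apart.

The main difficulty is that an SCM controls which pairs reach later steps, so it could steer toward the few pairs that it handles well. The forgotten keys prevent this.

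In Proposition 3 both variances may be small. With other parameters, SCMs give essentially no reduction.

> **Proposition 4.** There are success/failure tasks and policies with horizon $n$ and $S=2^n$ such that, for each fixed $m\ge2$ and as $n\to\infty$,
> $$\mathcal V_{\rm RLOO}=\frac1{16(m-1)},\qquad \mathcal V_{\rm SCM}\ge(1-o(1))\,\mathcal V_{\rm RLOO},\qquad\mathcal V_{\rm pair}=n^{-(1/2+o(1))n}.$$

The proof is in Appendix A.6. By Proposition 2, no success/failure task of this size has a gap with a larger leading exponent.

## 4 Related Work

**Choosing a causal model.** Transition probabilities do not determine counterfactuals (Oberst & Sontag, 2019; Balestriero et al., 2026). Lorberbom et al. (2021) propose choosing the mechanism that minimizes variance, and show that no mechanism gives a maximal coupling for all pairs. De Lara et al. (2024) define counterfactuals directly by pairwise couplings. We measure the gap between these two notions over a horizon.

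**Simultaneous couplings.** The closest results concern one step. Kleinberg & Tardos (2002) and Charikar (2002) couple many distributions at once through tree metrics. With the embedding of Fakcharoenphol et al. (2004), the loss is $O(\log S)$. Li & Anantharam (2019a) study this problem systematically. We use these tools, and the new step in our upper bound is to let one tree serve two transitions.

Khot & Naor (2006) prove a matching one-step obstruction using cosets of a code, and our lift is their idea. Analyzing a quotient of the cube by small-set expansion follows Khot & Vishnoi (2005). Our addition is the keyed read, which makes the obstruction compound.

**Couplings of trajectories.** Pairwise models are the Markovian couplings of bicausal optimal transport (Moulos, 2020; Calo et al., 2024). Glasserman & Yao (1992) and Sixta & Rosenthal (2026) give monotonicity conditions under which common random numbers are optimal within a class of couplings. Li & Anantharam (2019b) find a constant gap between pairwise and simultaneous couplings of Brownian motions. We know of no published result that determines the worst-case dependence on the horizon.

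## 5 Conclusion

RLB needs only pairwise consistency to be unbiased. In finite MDPs, also requiring an SCM multiplies its summed group variance by $\Theta(\sqrt{\log S})$ per step in the worst case. Our examples are random constructions with large constants, and they do not indicate how large the gap is in typical environments. We leave open how to learn good pairwise models from data.

## References

- R. Balestriero, Y. LeCun, K. Varaku. Counterfactual world models: JEPAs that reason about "what if". arXiv:2611.24778, 2026.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.
- M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
- L. De Lara et al. Transport-based counterfactual models. JMLR, 2024.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.
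- P. Glasserman, D. Yao. Some guidelines and guarantees for common random numbers. Management Science, 1992.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Mathematische Annalen, 2006.
- S. Khot, N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. FOCS, 2005.
- J. Kim, T. Abbasov, et al. Look back: Reinforcement learning with counterfactual world models. arXiv:2611.29259, 2026.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop, 2019.
- C. T. Li, V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019a.
- C. T. Li, V. Anantharam. Pairwise near-maximal grand coupling of Brownian motions. arXiv:1912.06956, 2019b.
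- G. Lorberbom, D. Johnson, C. Maddison, D. Tarlow, T. Hazan. Learning generalized Gumbel-max causal mechanisms. NeurIPS, 2021.
- V. Moulos. Bicausal optimal transport for Markov chains via dynamic programming. arXiv:2010.06831, 2020.
- M. Oberst, D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML, 2019.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Sixta, J. Rosenthal. Common random number simulation as the optimal coordinatewise coupling for iterated random functions. arXiv:2611.01787, 2026.

## A Theoretical results

### A.1 Assumptions and cited results

All models are exact, and all SCMs have the form given in Section 2. The lower bounds do not cover mechanisms that see the history or whose noise persists across steps. The quantity $\mathcal V$ omits covariances between groups. In Propositions 3 and 4, the initial state is fixed and only the first group is nonzero, so there $\mathcal V$ is the variance of the whole estimator.

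An *ultrametric* is a metric with $\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}$. We use three known results.

- **(F1)** (Fakcharoenphol et al., 2004.) For a metric $d$ on at most $S$ points, there is a random ultrametric $\rho\ge d$ with $\mathbb E\rho\le C\log S\cdot d$. Hence, for any weights $\omega\geq0$ on pairs, some ultrametric $\rho\ge d$ has $\sum\omega\rho\le C\log S\sum\omega d$.
- **(F2)** (Li & Anantharam, 2019a, with constant 7.56.) Any family of distributions on a finite ultrametric space has a joint coupling in which the expected distance of each pair is at most 8 times its minimum over couplings of that pair.
- **(F3)** (Small-set expansion; O'Donnell, 2014, §9.5.) Let $T\subseteq\{0,1\}^N$ have density $a$. Flip each bit of a uniform point of $T$ independently with probability $b\le1/2$. The result lies in $T$ with probability at most $a^{b/(1-b)}\le a^b$.

We allow distinct points to have distance zero. Results (F1) and (F2) extend to this case by first identifying such points.

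### A.2 Proof of Proposition 1

At step $t$, a branch uses the factual only through $\hat o_t$. We may therefore generate the trajectories of a group together, one step at a time. Given their joint past and current actions, each next state has distribution $p(\cdot|s)$ for its own $s$, by (2).

Hence, *given all $m$ first actions, each trajectory follows the MDP from its own first action.* In particular, $G_i^{(j)}$ has conditional mean $Q_i(\hat x_i,a_i^{(j)})$. The first actions are independent and the scores have mean zero. So (1) gives $\mathbb E[\hat g_i|\hat x_i]=\mathbb E[Q_i(\hat x_i,a_i)z_i|\hat x_i]$. Averaging over $\hat x_i$ and summing over $i$ gives the policy gradient. ∎

### A.3 Proof of Proposition 2

We need three lemmas. The first reduces a group to the factual and one branch. Fix a branching state, and write $a_j,z_j$ for the first actions and their scores. Let $D_j=G^{(j)}-G^{(1)}$.

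> **Lemma 1.** There is a weight $\alpha=\alpha(a_1,a_2)\ge0$, depending only on $m$ and the policy at this state, such that
>
> (i) $\mathbb E[\alpha D_2^2]\le C_m\operatorname{tr}\operatorname{Cov}(\hat g)$ for every pairwise model, and
>
> (ii) $\operatorname{tr}\operatorname{Cov}(\hat g)\le C_m\mathbb E[\alpha D_2^2]$ for every SCM.

*Proof.* We write $\lesssim$ for inequality up to a factor depending on $m$.

Let $A_j$ be the advantage of $a_j$, let $g=\mathbb E\hat g=\mathbb E[A_1z_1]$, and let $Y=A_1z_2$. By Appendix A.2,

$$
\mathbb E[\hat g\mid a_1,\dots,a_m]=\frac1m\sum_jA_jz_j-\frac1{m(m-1)}\sum_{l\ne j}A_lz_j.
$$

Since advantages and scores are centered, $-m(m-1)\,\mathbb E\langle\hat g,Y\rangle=\mathbb E\|Y\|^2+\|g\|^2$. Also $\mathbb EY=0$ and $\mathbb E\|Y\|^2\ge\|g\|^2$. Cauchy–Schwarz gives $\operatorname{tr}\operatorname{Cov}(\hat g)\ge\|g\|^2/m^4$. So it suffices to prove both claims with $\mathbb E\|\hat g\|^2$ in place of $\operatorname{tr}\operatorname{Cov}(\hat g)$.

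For $m=2$, take $\alpha=\frac14\|z_1-z_2\|^2$, which gives $\|\hat g\|^2=\alpha D_2^2$.

For $m\ge3$, let $\sigma^2=\mathbb E\|z_1\|^2$. Call an action *typical* if its score has norm at most $2\sigma$, which happens with probability at least $3/4$. Take $\alpha=\|z_1\|^2\,\mathbf 1\{a_2\text{ typical}\}$.

*Claim (i).* Condition on the factual, so that the pairs $(D_j,z_j)$ for $j\ge2$ are i.i.d. with $\mathbb Ez_j=0$. Put $\mu=\mathbb ED_2$, $\tilde D_j=D_j-\mu$, $b=\mathbb E[\tilde D_2z_2]$ and $M=\mathbb E\|\hat g\|^2$. With indices ranging over $2,\dots,m$, expanding (1) gives

$$
m(m-1)\hat g=(m-1)\big[(m-1)b-\mu z_1\big]
+\sum_j\Big[\tilde D_j\big((m-1)z_j-z_1\big)+\mu z_j-(m-1)b\Big]-\sum_{j\ne l}\tilde D_jz_l .
$$

The three parts are orthogonal. The last has second moment $(m-1)(m-2)(\sigma^2\mathbb E\tilde D_2^2+\|b\|^2)$. Taking the last, first and middle parts in turn,

$$
\sigma^2\mathbb E\tilde D_2^2+\|b\|^2\lesssim M,\qquad\mu^2\|z_1\|^2\lesssim M,\qquad
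\mathbb E\big\|\tilde D_2((m-1)z_2-z_1)+\mu z_2\big\|^2\lesssim M.
$$

If $\|z_1\|\le\sigma$, the first two bounds give $\mathbb E[\alpha D_2^2]\lesssim M$.

If $\|z_1\|>\sigma$, they show that $\tilde D_2z_2$ and $\mu z_2$, restricted to typical $a_2$, have second moments $\lesssim M$. By the third bound, the same holds for $\tilde D_2z_1$. Together with the second bound, this again gives $\mathbb E[\alpha D_2^2]\lesssim M$. Averaging over the factual proves (i).

*Claim (ii).* Let $\Gamma(a,a')=\mathbb E[D_2^2\mid a_1=a,a_2=a']$. Under an SCM, $\Gamma$ is symmetric. Running three trajectories with shared noise shows $\Gamma(a,a')\le2\Gamma(a,a'')+2\Gamma(a'',a')$.

Let $\phi(a)$ be the mean of $\Gamma(a,a'')$ over $a''$ drawn from the policy and conditioned to be typical. Then

$$
\Gamma(a,a')\le2\phi(a)+2\phi(a'),\qquad \mathbb E[\alpha D_2^2]\ge\tfrac34\mathbb E[\|z_1\|^2\phi(a_1)].
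$$

By (1) and convexity,

$$
\mathbb E\|\hat g\|^2\lesssim\mathbb E\big[\Gamma(a_1,a_2)(\|z_1\|^2+\|z_2\|^2+\sigma^2)\big]\lesssim\mathbb E[\|z_1\|^2\phi(a_1)]+\sigma^2\mathbb E\phi(a_1).
$$

It remains to bound the last term by a multiple of the one before it. For atypical $a_1$, we have $\sigma^2\le\|z_1\|^2$. The mean of $\phi$ over typical actions is at most $4\phi(a)$ for every $a$, by passing through $a$ in the inequality for $\Gamma$. Multiplying this by the squared norm of the score of $a$ and averaging over $a$ bounds the typical part. ∎

> **Lemma 2.** A finite ultrametric space $(Z,\rho)$ has a spanning tree in which the path between any $a$ and $b$ has length at most $8\rho(a,b)$.

*Proof.* Round positive distances up to powers of two, which preserves the ultrametric inequality. Order the points. Attach each point except the first to the earliest of its nearest earlier points.

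A parent is the first point of the ball whose radius is the length of that edge, so its own edge is strictly longer. Following parents from any point of a ball of radius $R$ thus reaches the first point of that ball within length $2R$. Apply this to $a$ and $b$, with $R\le2\rho(a,b)$ their rounded distance. ∎

Let $\alpha_i$ be the weight of Lemma 1 for the group at step $i$. Let $o_t^{[i]}$ be the transition at step $t$ of that group's first branch. Given an ultrametric $h_t$ on the transitions of each step, define

$$
F(q)=\sum_i\mathbb E\Big[\alpha_i\sum_{t\ge i}h_t\big(\hat o_t,o_t^{[i]}\big)\Big].
$$

> **Lemma 3.** For every pairwise model $q$, some SCM $q^*$ has $F(q^*)\le(C\log S)^{\lceil n/2\rceil}F(q)$.

*Proof.* We work backward. Suppose the steps after $t+1$ already use an SCM. We replace steps $t$ and $t+1$ by an SCM while multiplying $F$ by at most $C\log S$.

Only two parts of $F$ can change. One is the cost $F_t$ incurred at step $t$. The other is the cost $F_+$ incurred after step $t$ by groups with $i\le t+1$. Primes will denote their values after the replacement.

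*A distance.* For transitions $o,o'$ of step $t+1$, continue from their next states with shared noise and independent actions. Let $\chi(o,o')$ be $h_{t+1}(o,o')$ plus the expected later cost. It is symmetric, and running three trajectories shows that it satisfies the triangle inequality. It may be positive on the diagonal.

For state-action pairs of step $t+1$, let $d(s,s')$ be the minimum of $\mathbb E\chi(o,o')$ over couplings of their transitions. Gluing couplings shows that $d$ satisfies the triangle inequality. Let $e(s)=\mathbb E\chi(o,o)$ for a transition $o$ from $s$. Since $\chi(o,o)\le2\chi(o,o')$, we have $e(s)\le2d(s,s')$ for every $s'$.

Define the weights

$$
\omega(\hat s,s)=\sum_{i\le t+1}\mathbb E\big[\alpha_i\mathbf 1\{\hat s_{t+1}=\hat s,\ s^{[i]}_{t+1}=s\}\big].
$$

Then $\sum\omega d\le F_+$. Apply (F1) to $d$ with its diagonal set to zero. This gives an ultrametric $\rho$ that dominates $d$ off the diagonal and satisfies

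$$
\sum\omega\rho\le C\log S\cdot F_+.\tag{3}
$$

*The outgoing step.* Take the tree of Lemma 2 for $\rho$. Draw a transition from its root. Then draw a transition from each other $s$, given that of its parent, using their optimal coupling. Let $u_{t+1}$ be the resulting list of transitions.

Under this SCM, $\mathbb E\chi\le8\rho(\hat s,s)$ for $\hat s\ne s$, and $\mathbb E\chi=e(\hat s)$ for $\hat s=s$. Replacing step $t$ will change $\omega$ to some $\omega'$. By Appendix A.2, the two have the same marginal on $\hat s$. Therefore

$$
F_+'\le8\sum\omega'\rho+\sum\omega(\hat s,s)e(\hat s)\le8\sum\omega'\rho+2F_+.\tag{4}
$$

*The incoming step.* For states $x,x'$ of step $t+1$, let $\Delta(x,x')=\mathbb E\rho((x,a),(x',a'))$ with independent policy actions. Let $\zeta(x)$ be a state-action pair minimizing $\mathbb E_a\rho((x,a),\zeta)$, and let $\eta(x)$ be the minimum. By independence, $\eta(x)$ and $\eta(x')$ are at most $\Delta(x,x')$. The triangle inequality then gives

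$$
\rho(\zeta(x),\zeta(x'))\le3\Delta(x,x'),\qquad\Delta(x,x')\le\rho(\zeta(x),\zeta(x'))+\eta(x)+\eta(x').
$$

For transitions $o,o'$ of step $t$ that end in $x,x'$, put

$$
\kappa(o,o')=\max\{h_t(o,o'),\ \rho(\zeta(x),\zeta(x'))\}.
$$

This is an ultrametric. Let $u_t$ be the joint coupling that (F2) provides for the transitions from all state-action pairs of step $t$. The means of $\eta(x)$ and $\eta(x')$ do not depend on the coupling. So, for each pair $(\hat s,s)$,

$$
\mathbb E_{\rm new}[h_t+\Delta]\le16\,\mathbb E_q\kappa+2\,\mathbb E_q\Delta\le50\,\mathbb E_q[h_t+\Delta].
$$

Sum this with the weights of the groups $i\le t$. The contribution of group $t+1$ to $\omega$ is unchanged, so

$$
F_t'+\sum\omega'\rho\le50\Big(F_t+\sum\omega\rho\Big).
$$

With (3) and (4), we obtain $F_t'+F_+'\le C\log S\,(F_t+F_+)$ after enlarging $C$.

Repeat this for successive pairs of steps. If $n$ is odd, step $0$ needs only the outgoing construction. ∎

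**Proof of Proposition 2.** Let $L(q)=\sum_i\mathbb E[\alpha_i(G_i^{(2)}-G_i^{(1)})^2]$. By Lemma 1, it suffices to find for each pairwise $q$ an SCM whose $L$ is larger by at most the stated factor.

For a success/failure task, let $h_{n-1}$ indicate that the terminal rewards differ, and let the other $h_t$ vanish. Then $L=F$, and Lemma 3 applies.

For arbitrary rewards, let $\xi_t(o_t)=V_{t+1}(x_{t+1})-\mathbb E[V_{t+1}(x_{t+1})|s_t]$, with $V_n=r_n$. Telescoping gives

$$
G_i=Q_i(s_i)+\sum_{t=i}^{n-1}\xi_t(o_t)+\sum_{t=i+1}^{n-1}\big(Q_t(s_t)-V_t(x_t)\big).
$$

In chronological order, the summands are martingale differences for the joint history of the factual and the branch. The two actions at each step are conditionally independent. Using Appendix A.2, we get

$$
L(q)=L_0+\sum_i\mathbb E\Big[\alpha_i\sum_{t\ge i}\big(\xi_t(\hat o_t)-\xi_t(o_t^{[i]})\big)^2\Big],
$$

where $L_0\ge0$ does not depend on $q$.

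The function $\xi_t$ takes at most $S^2$ values. Let $h_t(o,o')$ be the square of the largest gap between consecutive values in the interval from $\xi_t(o)$ to $\xi_t(o')$, or zero if these coincide. This is an ultrametric, and

$$
h_t(o,o')\le(\xi_t(o)-\xi_t(o'))^2\le S^4h_t(o,o').
$$

Thus $L_0+F\le L\le L_0+S^4F$, and Lemma 3 completes the proof. ∎

### A.4 The environment of Propositions 3 and 4

**Parameters.** Fix an even $N$ and positive integers $k,\lambda$ with $(2N)^k\le2^{N/2}$ and $\lambda\le N/100$. Put $\beta=2^{1-\lambda/4}$.

Take a linear code in $\mathbb F_2^N$ of dimension $N/2$ and minimum distance greater than $N/10$. One exists because at most $2^{0.47N}$ words have weight at most $N/10$, and a random subspace of this dimension contains a given nonzero word with probability at most $2^{-N/2}$. Let $X$ be the set of cosets. Two words are *near* if their Hamming distance is at most $N/50$, and *far* otherwise.

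A *reading* is an element $w=(I,b)$ of $W=[N]^k\times\{0,1\}^k$. Its *tag* is $I$ in the tagged version of the environment, and a constant in the untagged version. Let $H$ be the number of readings per tag, which is $2^k$ or $|W|$ respectively.

The set of *keys* is $K=X\times W$. The *center* of a key is its first component. A *cell* is a pair $(v,w)\in K\times W$, and we fix an order on cells. A *table* assigns to each cell a word $e(v,w)$ of weight at most $2\lambda$, and hence the coset

$$
x(v,w)=\operatorname{center}(v)+e(v,w).
$$

A *selector* $\varphi$ chooses a word $\varphi(\iota,x)\in x$ for each tag $\iota$ and coset $x$. Write $y_\varphi(v,w)=\varphi(\operatorname{tag}(w),x(v,w))$. Let $B_\varphi(v,v')$ be the set of readings $w$ for which there is a reading $w'$ such that:

- $w'$ has the same tag as $w$,
- the cell $(v',w')$ precedes $(v,w)$, and
- $y_\varphi(v',w')$ is near $y_\varphi(v,w)$.

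> **Lemma 4.** There is a table such that, for every selector $\varphi$,
> $$\frac1{|K|}\sum_v\max_{v'}|B_\varphi(v,v')|\le2N+2H\beta|W|.$$

*Proof.* Draw the entries independently. Each has i.i.d. Bernoulli$(\lambda/N)$ bits, conditioned on weight at most $2\lambda$. By Markov's inequality, the conditioning event has probability at least $1/2$.

Fix $\varphi$ and a tag $\iota$. For a coset $x$ and a random entry $e$, let

$$
b(\iota,x)=\max_y\mathbb P\big(\varphi(\iota,x+e)\text{ is near }y\big).
$$

For independent entries $e,e'$, the words $\varphi(\iota,x+e)$ and $\varphi(\iota,x+e')$ are within distance $N/25$ with probability at least $b(\iota,x)^2$. In that case their sum plus $e+e'$ is a codeword of weight at most $N/25+4\lambda<N/10$, so it is zero. Thus $\varphi(\iota,x+e)+e+e'$ lies in the image $T$ of $\varphi(\iota,\cdot)$.

The set $T$ has density $2^{-N/2}$. For uniform $x$, the word $\varphi(\iota,x+e)$ is uniform on $T$ and independent of $(e,e')$. Removing the conditioning on $e,e'$ costs a factor of at most 4. After that, $e+e'$ flips bits independently with a probability between $\lambda/N$ and $1/2$. By (F3),

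$$
\mathbb E_xb(\iota,x)^2\le4\cdot2^{-\lambda/2},\qquad\text{so}\qquad\mathbb E_xb(\iota,x)\le\beta .
$$

Now also fix a map $\psi:K\to K$, and let $Z=\sum_v|B_\varphi(v,\psi(v))|$. Reveal the entries in the order of their cells. Given the earlier entries, the event $w\in B_\varphi(v,\psi(v))$ is decided by $e(v,w)$ and has probability at most $H\,b(\operatorname{tag}(w),\operatorname{center}(v))$.

These deterministic bounds sum to at most $H\beta|W||K|$. Hence $\mathbb E2^Z\le\exp(H\beta|W||K|)$, and

$$
\mathbb P\big(Z>(2N+2H\beta|W|)|K|\big)\le2^{-2N|K|}.
$$

There are at most $2^{N|K|/2}$ selectors. Since $|K|\le2^N$, there are at most $2^{N|K|}$ maps $\psi$. A union bound completes the proof. ∎

**The MDP.** Fix such a table. There is one initial state, with two actions. The policy takes action 1 with probability $1/(1+e^{-\theta})$, and we set $\theta=0$, so the score is $\pm\frac12$. All later states have a single action.

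Action $a\in\{0,1\}$ leads to the state $(v_0,y_0)$, with a uniform key $v_0$ and $y_0=(a,\dots,a)$. Then come $J\geq1$ rounds of two steps:

1. **Read.** From $(v_j,y_j)$, draw $I$ uniformly from $[N]^k$ and set $w_j=(I,(y_j)_I)$. Move to the state $(\operatorname{tag}(w_j),x(v_j,w_j))$.
2. **Lift.** From $(\iota,x)$, enter an absorbing state of return 0 with probability $\varepsilon_\iota$. Otherwise move to $(v_{j+1},y_{j+1})$, drawn uniformly from $K\times x$.

A trajectory is *alive* until it is absorbed. These steps have at most $2^{2N}+1$ states each. We specify $\varepsilon_\iota$ and the ending later.

Primes now distinguish the trajectory that follows action 1 from the one that follows action 0. Their returns are $G'$ and $G$.

> **Lemma 5.** There is a pairwise model under which the two trajectories are absorbed together and stay equal once they meet. For $j\ge1$, if they are alive, then $v_j=v_j'$ and the words $y_j,y_j'$ are within distance $4\lambda$. The probability that they are alive with $y_j\ne y_j'$ is at most $(4\lambda k/N)^{j-1}$. This holds whichever trajectory is the factual.

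*Proof.* Use the same keys and the same $I$. The tags then agree, so we can use the same absorption event. From cosets $x,x'$, draw $y$ uniformly from $x$ and add a shortest word of $x+x'$ to obtain $y'$. Then $y'$ is uniform on $x'$. Couple equal state-action pairs identically, and all unspecified pairs independently.

The coset $x+x'$ contains $e(v,w)+e(v,w')$, whose weight is at most $4\lambda$. Words within this distance give different readings with probability at most $4\lambda k/N$. Equal readings merge the trajectories. ∎

Now run both trajectories with the shared noise of an arbitrary SCM. The outcome of a read need not determine $w_j$. We therefore draw $w_j$ from its conditional distribution given $(v_j,y_j)$ and that outcome, using independent auxiliary randomness, and do the same for $w_j'$. Given the joint past, each reading then has its prescribed distribution.

Let $\mathcal F_j$ contain all randomness used before the step that draws $(v_j,y_j)$. Let $R_j$ be the event that all of the following hold:

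- both trajectories are alive at index $j+1$,
- $w_j$ and $w_j'$ have the same tag,
- the cells $(v_j,w_j)$ and $(v_j',w_j')$ differ, and
- $y_{j+1}$ and $y_{j+1}'$ are near.

> **Lemma 6.** For every SCM, $\ \mathbb P(R_j\mid\mathcal F_j)\le\delta:=(4N+4H\beta|W|)/N^k$.

*Proof.* The noise of the lift that draws $y_{j+1}$ defines a selector $\varphi$, completed arbitrarily where it causes absorption. This noise is independent of everything before it, so we may condition on it.

On $R_j$, one of the two cells comes later in the order. Hence $w_j\in B_\varphi(v_j,v_j')$ or $w_j'\in B_\varphi(v_j',v_j)$.

Given the joint past before the read, $w_j$ takes each value with probability at most $N^{-k}$. Given $\mathcal F_j$, the trajectory is alive with any particular key $v_j$ with probability at most $1/|K|$. By Lemma 4, the first event has probability at most $\delta/2$, however $v_j'$ is coupled to $v_j$. The second event is symmetric. ∎

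### A.5 Proof of Proposition 3

Use the tagged version with $k=2$, $\lambda=120$ and $J=\lfloor(n-3)/2\rfloor$. Let $N$ be the largest even integer with $2^{2N}+1\le S$. For large $S$, the parameter conditions hold and $\delta=4/N+64\beta\le400^{-2}$. Let the $N^2$ probabilities $\varepsilon_\iota$ be the distinct multiples of $1/(200N^2)$ in $(0,1/200]$.

The ending takes two steps. First draw a uniform coordinate $l$ and move to $(l,(y_J)_l)$. Then succeed with a probability specific to this state, using the $2N$ multiples of $1/(4N)$ in $(1/2,1]$. Add an idle step if $n$ is even.

*The pairwise model.* Extend the model of Lemma 5 by sharing $l$. Then

$$
\mathbb P(G\ne G')\le(960/N)^J.\tag{5}
$$

*Every SCM.* Let $E_j$ be the event that both trajectories are alive with far words at indices $0,\dots,j$. Let $P_j=\mathbb P(E_j)$, with $E_{-1}$ the sure event, so that $P_{-1}=P_0=1$. Let $T_j$ be the probability that $E_j$ holds and the tags of $w_j,w_j'$ differ.

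Given $E_j$, the first coordinate read by $w_j$ is one where the words differ with probability at least $1/50$. In that case, the tags differ, or a trajectory is absorbed, or $R_j$ holds, or $E_{j+1}$ holds. Given $E_j$, absorption has probability at most $1/100$. Since $E_j\subseteq E_{j-1}\in\mathcal F_j$, Lemma 6 gives

$$
P_{j+1}+T_j\ge P_j/100-\delta P_{j-1}.
$$

If $P_j\ge P_{j-1}/400$, the right side is at least $3P_j/400$. Then $P_{j+1}\ge P_j/400$ or $T_j\ge P_j/400$. By induction, one of two cases holds.

- **$P_J\ge400^{-J}$.** Given $E_J$, the next states differ with probability at least $1/50$. Their success probabilities then differ by at least $1/(4N)$, so the returns differ with at least that probability.
- **$T_j\ge400^{-J}$ for some $j<J$.** Given different tags, exactly one trajectory is absorbed with probability at least $1/(200N^2)$. The other then succeeds with probability at least $2^{-J-1}$.

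In both cases,

$$
\mathbb P(G\ne G')\ge\frac{800^{-J}}{400N^2}.\tag{6}
$$

*The variances.* In Lemma 1, $\alpha=1/4$ whenever $a_1\ne a_2$. So every SCM has $\mathcal V\ge\mathbb P(G\ne G')/(8C_m)$. For the pairwise model, (1) gives $\mathcal V\le\mathbb ED_2^2\le(960/N)^J$.

The ratio of the bounds (6) and (5) is $(N/768000)^J/(400N^2)$. Since $J\ge3$ and $N=\Theta(\log S)$, it is at least $(c\log S)^{J-2}$. Finally, $J-2\ge n/2-4$, and $c\log S\ge1$ for large $S$. ∎

### A.6 Proof of Proposition 4

Use the untagged version without absorption, and set

$$
N=2\lfloor n/5\rfloor,\qquad k=\lceil100\ln n\rceil,\qquad\lambda=4+\lceil8k\log_2(2N)\rceil .
$$

For large $n$, the parameter conditions hold. Moreover $\beta\le|W|^{-2}$, so $\delta\le(4N+4)/N^k\le n^{-2}$.

Choose a prime $\ell\in[n^{1/3},2n^{1/3}]$. Since $|W|\le n^k\le\ell^{3k}$, we can give each reading $w$ its own polynomial $\Pi_w$ over $\mathbb F_\ell$ of degree less than $3k$. The ending has three parts:

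1. Take one more reading $w$ of $y_J$, and move to the state $w$.
2. Draw a uniform $b\in\mathbb F_\ell$, and encode $(b,\Pi_w(b))$ as a delay in $\{1,\dots,\ell^2\}$.
3. Count down this delay, toss a fair coin, and keep its outcome as the terminal reward.

Let $J$ be the largest integer with $2J+3+\ell^2\le n$, so that $J=n/2-O(n^{2/3})$. Every step has at most $2^n$ state-action pairs.

*Every SCM.* Far words give equal readings with probability at most $(49/50)^k\le n^{-2}$. By Lemma 6 and a union bound over rounds, the two final readings differ except with probability $O(1/n)$.

Distinct polynomials agree at fewer than $3k$ points, and $b$ is uniform. So different readings give equal delays with probability at most $3k/\ell$. When the delays differ, the coins use the noise of different steps and are independent. Therefore $|\operatorname{Cov}(G,G')|=o(1)$, uniformly over SCMs.

Given the first actions $\mathbf a$ of the group, every return is a fair coin, so $\mathbb E[\hat g_0|\mathbf a]=0$. By (1),

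$$
\mathcal V=\frac1{(m-1)^2}\,\mathbb E\sum_{j,l}\operatorname{Cov}\big(G^{(j)},G^{(l)}\mid\mathbf a\big)(z_j-\bar z)(z_l-\bar z).
$$

The diagonal terms sum to $1/(16(m-1))$, which is $\mathcal V_{\rm RLOO}$. Under an SCM, a branch that takes the factual action reproduces the factual. The other terms are thus of two kinds:

- If $a_j=a_l$, the two returns are equal or are i.i.d. given the factual. The term is nonnegative.
- If $a_j\ne a_l$, one of the two trajectories equals the factual. The covariance is $\operatorname{Cov}(G,G')=o(1)$.

Hence $\mathcal V_{\rm SCM}\ge(1-o(1))\mathcal V_{\rm RLOO}$.

*The pairwise model.* By Lemma 5 and (1),

$$
\mathcal V_{\rm pair}\le\Big(\frac{4\lambda k}N\Big)^{J-1}=\Big(\frac{O(\log^3n)}n\Big)^{n/2-O(n^{2/3})}=n^{-(1/2-o(1))n}.
$$

Conversely, Proposition 2 with $S=2^n$ and the bound on $\mathcal V_{\rm SCM}$ give $\mathcal V_{\rm pair}\ge n^{-(1/2+o(1))n}$. ∎
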